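# A Scaling Limit for the Minimax Value of Alesia

Claude

*Autonomous unpublished manuscript*

## Abstract

Alesia is a simultaneous bidding game used to test Approximate Dynamic Programming in zero-sum Markov games. Its minimax value passes from $-1$ to $1$ in a band of states where the budgets are close. We determine the width of this band, and the value inside it, when the board is long. With $2L-1$ boxes and about $n$ coins per player, two regimes appear. If $n\ll L^2$, the value converges to a staircase, and winning from the center takes $(1+o(1))L$ extra coins. If $n\gg L^2$, the band has width of order $n/L$, and the value converges to the unique solution of a quasilinear elliptic equation. Near the ends of the board this limit has a closed form. A player who is $d$ steps from defeat, with $1\ll d\ll L$, and whose budget ratio is $1+w/d$ has value $2F(w)-1+o(1)$, where $F$ is the Gamma distribution function with shape $5$ and rate $6$.

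## 1. Introduction

Algorithms for Markov games are usually tested on games with short rules and randomized optimal strategies. In Alesia (Meyer et al., 1997), two players repeatedly bid coins, both lose their bids, and the higher bidder pushes a token one box toward his goal. Perolat et al. (2015) use this game to evaluate their algorithm AGPI-$Q$. Their Figure 2 shows the exact value at the central box as a function of the two budgets, computed by Value Iteration.

This paper asks what becomes of that function when the game is large. How many extra coins does a player need to win, and what is the value when he has fewer?

More specifically, we consider a board of $2L-1$ boxes and prove three results. The first is a pair of bounds that hold for all budgets and identify the limit when the budgets are $o(L^2)$ (Theorem 1 and Corollary 1). The other two concern budgets much larger than $L^2$. They give the limit in closed form near the ends of the board (Theorem 2) and characterize it on the whole board (Theorem 3). For example, in the undiscounted game with $n\gg L^2$, an advantage of $2n/L$ coins is asymptotically worth more than $0.98$, and an advantage of $o(n/L)$ coins is worth nothing.

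### 1.1. Earlier work on all-pay bidding games

Particular instances of Alesia, also called Oshi-Zumo, have been solved numerically (Buro, 2003; Perolat et al., 2015). It is an integer version of the *all-pay poorman* games mentioned by Lazarus et al. (1999).

The closest results concern real-valued bids. For reachability objectives, Avni et al. (2020) characterize the budget ratio needed to win surely, approximate the value on acyclic graphs, and solve the game "win twice in a row". They leave open the description of the value function in more involved games. For mean-payoff objectives, Avni et al. (2021) show that a fixed budget ratio $r>1$ is equivalent to winning each round with probability $1-1/(2r)$. This indicates that any fixed ratio above $1$ should prevail on a long board, but it does not describe the transition near $r=1$. We know of no earlier limit theorem for this transition.

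### 1.2. Earlier work on tug-of-war and continuum limits

Tug-of-war with a fair coin leads to the infinity Laplacian (Peres et al., 2009). Budgets were studied by Klumpp (2021) and Fu et al. (2026) under a lottery rule for the winner of each round. In the games solved by Fu et al., optimal bids are deterministic and the budget ratio stays constant. In Alesia the bids are random and the ratio diffuses, so the limit is two-dimensional.

Our proofs use half-relaxed limits (Barles & Souganidis, 1991), a doubling of variables inspired by Ishii & Lions (1990), and known equilibria of the one-shot all-pay auction (Baye et al., 1996; Dziubiński & Jahn, 2023).

## 2. Framework

### 2.1. Alesia on a Board of Arbitrary Length

A state is a triple $(i,A,B)$, where $i\in\mathbb Z$ is the position of the token and $A,B\in\mathbb N$ are the budgets. The board is $\{|i|<L\}$, so the five-box game has $L=3$. Write $[A]=\{1,\dots,A\}$ if $A\ge1$, and $[0]=\{0\}$. The players simultaneously bid $a\in[A]$ and $b\in[B]$, and the next state is
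$$(i+\sigma,\,A-a,\,B-b),\qquad \sigma=\operatorname{sgn}(a-b).$$
Let $\gamma\in(0,1]$. Player 1, the maximizer, receives $\pm\gamma^t$ if the token reaches $\pm L$ after $t$ rounds, and $0$ if it never does. This is $\gamma$ times the payoff of Perolat et al. (2015).

### 2.2. Bellman Operator

The minimax value $v$ equals $1$ for $i\ge L$ and $-1$ for $i\le -L$. On the board, $v(i,0,0)=0$ and
$$v(i,A,B)=\gamma\max_{\mu}\min_{b\in[B]}\ \mathbb E_{a\sim\mu}\,v(i+\sigma,A-a,B-b),\tag{1}$$
where $\mu$ ranges over distributions on $[A]$. Exchanging the players gives
$$v(-i,B,A)=-v(i,A,B).\tag{2}$$

The value is *monotone*: it is nondecreasing in $i$ and $A$, and nonincreasing in $B$. Indeed, if $A\le A'$, every $a\in[A]$ is matched by some $a'\in[A']$ with $a'\ge a$ and $A'-a'\ge A-a$. The operator in (1) therefore preserves the class of $[-1,1]$-valued functions that are nondecreasing in $(i,A)$. Value Iteration, started from $0$ on the board, reaches $v$ at each state in finitely many steps. The claim for $B$ follows from (2).

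### 2.3. Limit Operator

For a function $\phi(x,z)$ with $\phi_x,\phi_z>0$, put $p=\phi_x/\phi_z$ and
$$\mathcal L\phi=\tfrac12\phi_{xx}-\tfrac23\,p\,\phi_{xz}+\tfrac13\,p^2\phi_{zz}+z\phi_x .\tag{3}$$
Thus $\mathcal L\phi=\operatorname{tr}(\Sigma_p\nabla^2\phi)+z\phi_x$, where $\Sigma_p$ is positive definite:
$$\Sigma_p=\begin{pmatrix}1/2&-p/3\\-p/3&p^2/3\end{pmatrix},\qquad \Sigma_p^{-1}=\begin{pmatrix}6&6/p\\6/p&9/p^2\end{pmatrix}.$$

Let $\kappa\ge0$. A *test function* at a point $P$ is a $C^2$ function $\phi$ with $\phi_x(P),\phi_z(P)>0$. We understand the equation $\mathcal Lu=\kappa u$ in the following viscosity sense.

- An upper semicontinuous $U$ is a *subsolution* at $P$ if $\mathcal L\phi(P)\ge\kappa U(P)$ for every test function such that $U-\phi$ has a local maximum at $P$.
- A lower semicontinuous $V$ is a *supersolution* at $P$ if $\mathcal L\phi(P)\le\kappa V(P)$ for every test function such that $V-\phi$ has a local minimum at $P$.

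A *solution* is both. A function of $(x,z)$ is called *monotone* if it is nondecreasing in each variable.

For $\phi(x,z)=f(w)$ with $w=xz$ and $x,z,f'>0$, we have $p=z/x$ and
$$\mathcal L\phi=\frac{z^2}{6}\Big(f''(w)+\Big(6-\frac4w\Big)f'(w)\Big).\tag{4}$$
This vanishes when $f'$ is proportional to $w^4e^{-6w}$. Accordingly, we define $\Phi(w)=-1$ for $w\le0$ and
$$\Phi(w)=1-2e^{-6w}\sum_{j=0}^4\frac{(6w)^j}{j!}\qquad(w\ge0).\tag{5}$$
Then $\Phi=2F-1$, where $F$ is the Gamma distribution function of the abstract.

## 3. Bounds for Arbitrary Budgets

### 3.1. Trading Coins for Boxes

A player can make one box cost $p$ coins on average, for any real $p>1$. The distribution below is an equilibrium of a discrete all-pay auction (see Dziubiński & Jahn, 2023). We also need a variance bound that vanishes as $p\to1$.

**Lemma 1.** *Let $s>0$, $p=1+s$ and $k=\lfloor p\rfloor$. Let $a\in\{1,\dots,2k+1\}$ take each odd value with probability $(p-k)/p$ and each even value with probability $(k+1-p)/p$. Then $\mathbb Ea=k+1\ge p$. For every integer $b\ge1$ there is a function $h$ of $a$ such that*
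$$h\ge a-b-\sigma,\qquad \mathbb Eh=s\,\mathbb E\sigma,\qquad |h|\le2p,\qquad \mathbb Eh^2\le6sp .$$

*Proof.* The probabilities sum to $1$ and are symmetric about $k+1$.

**Suppose $b\le2k+1$**, and take $h=a-b-\sigma$. Two consecutive bids have total probability $1/p$, so $\mathbb E\sigma=(k+1-b)/p$. Hence $\mathbb Eh=s\,\mathbb E\sigma$. Also $|h|\le2k-1\le2p$. If $k\ge2$, then $|h|\le3(k-1)\le3s$, so $h^2\le 6sp$. If $k=1$, then $|h|\le1$, and $h\ne0$ requires $|a-b|=2$, which has probability at most $s$.

**Suppose $b\ge2k+2$.** Then $\sigma=-1$ and $a-b-\sigma\le a-2k-1\le0$. Since $s<k$, the function $h=\frac sk(a-2k-1)$ is at least $a-b-\sigma$. It has mean $-s$ and satisfies $|h|\le2s$. ∎

### 3.2. Winning and Drawing

**Theorem 1.** *Let $K=112+16(1-\gamma)L^2$ and $|i|<L$. Then*
$$v(i,A,B)\ge1-\frac{K(A+2L)}{(L+i)(A-B+i-L)}\qquad\text{if }A-B+i>L,\tag{6}$$
$$v(i,A,B)\ge-\frac{K(A+2L)}{(L+i)(A-B+i+L)}\qquad\text{if }A-B+i>-L.\tag{7}$$

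*Proof.* Let $(j,c)=(1,L)$ for (6) and $(j,c)=(0,-L)$ for (7). Put
$$d=L+i,\qquad q=A-B+i-c,\qquad S=A+2L,\qquad \psi=\frac{S}{dq}.$$
We prove by induction on $A+B$ that $v\ge j-K\psi$ whenever $q>0$ and $-L<i\le L$. This is trivial if $i=L$ or $\psi\ge1/56$. Assume that neither holds. Since $d,q\le S$, we have $d,q>56$.

**Let us first treat the end of the game.** For (6), suppose $B=0$. Bidding $1$ wins in $L-i$ rounds, so $v\ge1-(1-\gamma)(L-i)$. This suffices because $L-i\le L^2/d\le L^2\psi$. For (7), suppose $B<d$. Player 2 cannot win $d$ rounds, so $v\ge0$. These cases cover the base of the induction. In all remaining cases, $B\ge1$ and $q\le A$.

**For the inductive step**, player 1 bids as in Lemma 1 with $s=q/d$. Since $p/q=1/q+1/d\le1/28$, we have $2k+1\le3p\le A$, so the bids are legal. Fix $b\in[B]$, and set $\alpha=\sigma/d$ and $\beta=h/q$. Both are at most $1/10$ in absolute value. The next state has $d'=d(1+\alpha)>0$, $q'\ge q(1-\beta)>0$ and $S'=S-a$. Moreover,
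$$\frac12\le\frac1{(1+\alpha)(1-\beta)}=1-\alpha+\beta+\frac{\alpha^2+\beta^2-\alpha\beta(1+\alpha-\beta)}{(1+\alpha)(1-\beta)},$$
and the last fraction is at most $2(\alpha^2+\beta^2)$. Therefore
$$\frac{\psi'}{\psi}\le1-\alpha+\beta+2(\alpha^2+\beta^2)-\frac a{2S}.$$
Lemma 1 gives $\mathbb E\beta=\mathbb E\alpha$, $\mathbb E\beta^2\le6p/(dq)$ and $\mathbb Ea\ge p$. Also $\alpha^2\le d^{-2}\le p/(dq)$. It follows that
$$\mathbb E\psi'\le\psi+\frac p{dq}\Big(14\psi-\frac12\Big)\le\psi-\frac1{4d^2}\le\psi-\frac1{16L^2}.$$
By the induction hypothesis, the payoff in (1) against $b$ is at least
$$\gamma(j-K\,\mathbb E\psi')\ge j-(1-\gamma)-K\psi+\frac K{16L^2}\ge j-K\psi.\qquad∎$$

Applying Theorem 1 to each player, through (2), settles the case of small budgets.

**Corollary 1.** *Let $L\to\infty$ with $(1-\gamma)L^2$ bounded and $A+B=o(L^2)$. Suppose that $i/L\to x\in(-1,1)$ and $(A-B+i)/L\to y$. Then $v(i,A,B)$ tends to $1$ if $y>1$, to $0$ if $|y|<1$, and to $-1$ if $y<-1$.*

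## 4. Large Budgets

### 4.1. Rescaled Values

Fix $\lambda\ge0$. A sequence of games and states is *rich* if
$$L\to\infty,\qquad(1-\gamma)L^2\to\lambda,\qquad\min(A,B)/L^2\to\infty .$$
We omit the index of the sequence. We give each state coordinates $(x,z)$, with $z=\ell\log(A/B)$, in one of two ways.

- In the **board scaling**, $\ell=L$, $x=i/\ell$ and $\kappa=\lambda$.
- In the **edge scaling**, $\ell$ is any real sequence with $\ell\to\infty$ and $\ell/L\to0$. Here $x=(L+i)/\ell$ and $\kappa=0$.

In both cases $(1-\gamma)\ell^2\to\kappa$. For each scaling, let $\overline u(P)$ and $\underline u(P)$ be the largest and smallest limits of $v$ along rich sequences whose coordinates tend to $P\in\mathbb R^2$. In the edge scaling, this includes all choices of $\ell$.

By a diagonal argument, the set of pairs formed by a point and such a limit is closed. Hence both extremes are attained, $\overline u$ is upper semicontinuous, and $\underline u$ is lower semicontinuous. Both are monotone, because $v$ is monotone and the meshes in $x$ and $z$ tend to $0$.

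### 4.2. Limit of the Bellman Operator

To first order, the matrix game in (1) is a symmetric all-pay auction, whose value is $0$. We need the next order. To obtain it, we use a strategy that is also the opponent's best reply to it. This cancels the first-order term exactly, even though the bids are integers.

**Lemma 2.** *The functions $\overline u$ and $\underline u$ are respectively a subsolution and a supersolution of $\mathcal Lu=\kappa u$, on $\{|x|<1\}$ in the board scaling and on $\{x>0\}$ in the edge scaling. In the edge scaling, $\overline u$ is also a subsolution at every point $(0,z)$ where $\overline u>-1$.*

*Proof.* **Let us first localize.** Let $\phi$ be a test function such that $\underline u-\phi$ has a local minimum at $P=(x,z)$. After subtracting $|\cdot-P|^4$ from $\phi$, we may assume that the minimum is strict on a closed ball $\mathcal B$ centered at $P$. Take a rich sequence that realizes $\underline u(P)$. Let $B_0$ be the budget of player 2 along it, and put $\Lambda=\log(B_0/L^2)\to\infty$. In each game of the sequence, minimize
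$$v-\phi+\rho(B),\qquad\rho(B)=\Lambda^{-1}\log^2(B/B_0),$$
over the states with coordinates in $\mathcal B$. A minimizer exists, since $\rho$ is coercive and only finitely many of these states have a given $B$. Call it $(i,A,B)$, and call its coordinates $Q$.

The minimum is at most $\underline u(P)-\phi(P)+o(1)$. Hence $|\log(B/B_0)|=O(\sqrt\Lambda)$, and the minimizers form a rich sequence. Strictness then gives $Q\to P$ and $v(i,A,B)\to\underline u(P)$. In particular, the minimizers are eventually on the board.

**We next expand one round.** Put
$$p=\phi_x(P)/\phi_z(P),\qquad M=2pB/\ell^2\to\infty,\qquad N=\lceil2M\rceil .$$
All bids $1\le a\le N$ and $1\le b\le N+1$ are eventually legal. Write $\alpha=a/M$ and $\beta=b/M$. Since $B/A=1-z/\ell+o(1/\ell)$, these bids change the first coordinate by $\sigma/\ell$ and the second by
$$\ell\log\frac{1-a/A}{1-b/B}=-\frac{2p(\alpha-\beta)}{\ell}+\frac{2pz\alpha}{\ell^2}+o(\ell^{-2}).$$
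The resulting change in $\phi$ is, uniformly in these bids,
$$\begin{aligned}G(a,b)={}&\frac1\ell\Big[\phi_x(Q)\,\sigma-2p\,\phi_z(Q)(\alpha-\beta)\Big]\\&+\frac1{\ell^2}\Big[2z\phi_x\alpha+\tfrac12\phi_{xx}\sigma^2-2p\,\phi_{xz}|\alpha-\beta|+2p^2\phi_{zz}(\alpha-\beta)^2\Big]+o(\ell^{-2}),\end{aligned}\tag{8}$$
where the derivatives in the second bracket are taken at $P$. The change in $\rho$ is $O(\Lambda^{-1/2}\ell^{-2})$. The new coordinates lie in $\mathcal B$, so minimality gives
$$v(i+\sigma,A-a,B-b)\ge v(i,A,B)+G(a,b)-o(\ell^{-2}).\tag{9}$$

**We now choose the bid of player 1.** Extend $G$ bilinearly to distributions. Apply Kakutani's theorem to $\mu\mapsto\arg\min_\nu G(\mu,\nu)$ on the distributions over $\{1,\dots,N\}$, as for the symmetric equilibria of Nash (1951). This gives $\mu$ with
$$G(\mu,b)\ge G(\mu,\mu)\qquad(1\le b\le N).\tag{10}$$
The first bracket of (8) is antisymmetric in $(a,b)$, so it contributes nothing to $G(\mu,\mu)$. Thus $G(\mu,\mu)=O(\ell^{-2})$. Multiplying (10) by $\ell/\phi_x(P)$ yields
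$$\mathbb E_{a\sim\mu}\big[\sigma-2(\alpha-\beta)\big]\ge-o(1)\qquad(1\le b\le N).$$

Consider any weak limit point of the law of $\alpha$, with distribution function $H$ and mean $m$. At each continuity point $t\in(0,2)$ of $H$, the choice $b=\lceil tM\rceil$ gives
$$1-H(t)\ge m+\tfrac12-t .$$
Letting $t\to0$ shows that $m\le\frac12$. Integrating the positive part of the right side gives $m\ge\frac12(m+\frac12)^2$, that is, $(m-\frac12)^2\le0$. So $m=\frac12$, and equality forces $1-H(t)=(1-t)_+$ for $t>0$. The law of $\alpha$ therefore converges to the uniform law on $[0,1]$.

For independent $a,b\sim\mu$, it follows that
$$\mathbb E\alpha\to\tfrac12,\qquad\mathbb E\sigma^2\to1,\qquad\mathbb E|\alpha-\beta|\to\tfrac13,\qquad\mathbb E(\alpha-\beta)^2\to\tfrac16 .$$
By (8), $\ell^2G(\mu,\mu)\to\mathcal L\phi(P)$.

**Let us finally consider larger bids of player 2.** We have $\ell\,G(\mu,N+1)\to2\phi_x(P)>0$, so (10) eventually holds for $b=N+1$ as well. A higher bid moves the token in the same way and costs more. By monotonicity, it is no better for player 2. Combining (1), (9) and (10), we obtain
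$$v(i,A,B)\ge\gamma\Big(v(i,A,B)+\ell^{-2}\big(\mathcal L\phi(P)+o(1)\big)\Big).$$
In the limit, $\kappa\,\underline u(P)\ge\mathcal L\phi(P)$.

The subsolution property follows by exchanging the players, since the equation is invariant under $u(P)\mapsto-u(-P)$. The location of $P$ was used only to ensure that the extremal states lie on the board. In the last case of the lemma they do, because their values tend to $\overline u(P)>-1$. ∎

### 4.3. Comparison Principle

Lemma 2 says nothing when a partial derivative of $\phi$ vanishes, and $\Sigma_p$ degenerates as $p\to0$ or $p\to\infty$. We therefore double the variables with a penalty whose partial derivatives are never zero.

**Lemma 3.** *Let $\mathcal R$ be a compact rectangle with sides parallel to the axes. Let $U$ and $V$ be bounded monotone functions on $\mathcal R$, respectively upper and lower semicontinuous. Suppose that $U$ is a subsolution and $V$ a supersolution of $\mathcal Lu=\kappa u$ in the interior. Then*
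$$\max_{\mathcal R}(U-V)\le\max_{\partial\mathcal R}(U-V)_+ .$$

*Proof.* Call the two sides $J$ and $J_0$, and suppose $J>J_0$. Let $R$ be $1$ plus the length of the longer side of $\mathcal R$. For $\delta\in(0,1)$ and $y\in[0,R]^2$, define
$$\theta(y)=\frac{y_1y_2}{y_1+y_2}+\frac{\delta(y_1+y_2)}{4R},\qquad g(t)=\frac{J-J_0}8\arctan(t-2),$$
with $\theta(0)=0$. The function $\theta$ is continuous and homogeneous of degree one. When $y_1,y_2>0$, it is smooth and its partial derivatives $\theta_1,\theta_2$ are at least $\delta/(4R)$. The function $g$ has $g'>0$ and oscillation less than $(J-J_0)/2$. On $[0,3/2]$ it satisfies $g''/g'\ge4/5$.

Let $(P,Q)$ maximize
$$U(P)-V(Q)+g\big(\theta(y)/\delta\big),\qquad y=Q-P+(\delta,\delta),$$
over the pairs in $\mathcal R^2$ with $y_1,y_2\ge0$.

**The maximum is interior.** Pairs with $P=Q$ show that the maximum is at least $J+g(1/2)$. Hence $U(P)-V(Q)\ge(J+J_0)/2$. Let $\delta\to0$ along a subsequence on which $(P,Q)\to(P^*,Q^*)$. Then $P^*\le Q^*$ coordinatewise. Semicontinuity and monotonicity give
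$$J_0<\limsup\big(U(P)-V(Q)\big)\le U(P^*)-V(Q^*)\le\min\{(U-V)(P^*),(U-V)(Q^*)\}\le J.$$
So $P^*$ and $Q^*$ are interior points, and $\liminf g(\theta/\delta)\ge g(1/2)$. If $y_1y_2=0$, then $\theta/\delta\le1/4$. Consequently, for small $\delta$, the points $P,Q$ are interior and $y_1,y_2>0$.

**We now use the equation.** Put $\chi(P,Q)=-g(\theta(y)/\delta)$, and let $\mathcal H$ be its Hessian at the maximum. For each $\varepsilon>0$, the theorem of sums (Crandall et al., 1992, Theorem 3.2) provides symmetric matrices $X,Y$ such that $(\nabla_P\chi,X)$ is in the closed second-order superjet of $U$ at $P$, $(-\nabla_Q\chi,Y)$ is in the closed second-order subjet of $V$ at $Q$, and
$$\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\preceq\mathcal H+\varepsilon\mathcal H^2.\tag{11}$$
Both gradients equal $g'\nabla\theta/\delta$, which has positive coordinates. The operator is continuous near this gradient, so the viscosity inequalities extend to these closed jets. Subtracting them, with $p=\theta_1/\theta_2$, gives
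$$0\le\kappa\big(U(P)-V(Q)\big)\le\operatorname{tr}\big(\Sigma_p(X-Y)\big)+(\delta-y_2)\,\frac{g'\theta_1}\delta.\tag{12}$$
Since $\chi$ depends only on $Q-P$, the matrix $\mathcal H$ annihilates all vectors $(\xi,\xi)$. Thus (11) gives $X\preceq Y$. If $y_2>\delta$, this already contradicts (12).

**It remains to treat $y_2\le\delta$.** In this case $\theta/\delta\le3/2$. Apply (11) to the vector $(-y,y)$. By homogeneity of $\theta$,
$$y^\top(X-Y)y\le-4g''\theta^2/\delta^2+O(\varepsilon).$$
Euler's identity $\theta=y_1\theta_1+y_2\theta_2$ gives
$$y^\top\Sigma_p^{-1}y\le9(y_1+y_2/p)^2=9\theta^2/\theta_1^2 .$$
By the Cauchy–Schwarz inequality, $\Sigma_p\succeq\frac{\theta_1^2}{9\theta^2}\,yy^\top$. Insert this in (12), use $X\preceq Y$, and let $\varepsilon\to0$:
$$0\le-\frac{4g''\theta_1^2}{9\delta^2}+g'\theta_1 .$$
Hence $4/5\le g''/g'\le9\delta^2/(4\theta_1)\le9R\delta$, which is false for small $\delta$. ∎

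### 4.4. The Value Near an Edge

**Theorem 2.** *Along every rich sequence for which $d=L+i$ satisfies $d\to\infty$ and $d/L\to0$,*
$$v(i,A,B)-\Phi\big(d\log(A/B)\big)\longrightarrow0 .$$

*Proof.* We use the edge scaling. Multiplying $\ell$ by a positive constant gives another admissible choice of $\ell$. Hence, for $x>0$,
$$\overline u(x,z)=\overline f(xz),\qquad\underline u(x,z)=\underline f(xz),$$
where $\overline f=\overline u(1,\cdot)$ and $\underline f=\underline u(1,\cdot)$.

**Let us start with the consequences of Theorem 1.** If $d\log(A/B)\to w>0$, then $A-B\sim wB/d\gg L$. So (6) gives $\underline f(w)\ge1-(112+16\lambda)/w$, and both $\underline f$ and $\overline f$ tend to $1$ at $+\infty$.

If the coordinates tend to $(x,z)$ with $z<0$, then $B-A\sim|z|B/\ell\gg L$ and $L-i\sim2L$. For states on the board, (6) applied to player 2 gives $v\le-1+O(\ell/L)$. States with $i\le -L$ have value $-1$. Thus $\overline u=-1$ outside the quadrant $\{x\ge0,\ z\ge0\}$.

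**We next show that $c=\overline u(0,0)$ equals $-1$.** Suppose $c>-1$. Put $\eta=(c+1)/7$ and
$$\phi(x,z)=\eta\big(1-e^{-(x+z)/\delta}\big)\quad\text{on }[-\delta,\delta]^2 .$$
Choose $\delta<1/3$ so small that $\overline u\le c+\eta/2$ on this square. The function $\overline u-\phi$ equals $c$ at the origin. It is less than $c$ outside the quadrant, because $\phi>-7\eta$. It is also less than $c$ on the part of the boundary of the square that lies in the quadrant, because there $\phi\ge\eta(1-e^{-1})$.

Its maximum is therefore attained inside the square, at a point of the quadrant. There $\overline u\ge c+\phi>-1$, so Lemma 2 gives $\mathcal L\phi\ge0$. But
$$\mathcal L\phi=\phi_x\Big(z-\frac1{6\delta}\Big)<0 .$$
Hence $c=-1$. Since $\overline f(w)=\overline u(\sqrt w,\sqrt w)$, upper semicontinuity gives $\overline f(w)\to-1$ as $w\downarrow0$.

**Finally, we compare with $\Phi$.** For $|\varepsilon|<1/2$, let $f_\varepsilon=\Phi+\varepsilon(\Phi^2-1)$. On $(0,\infty)$ this function goes from $-1$ to $1$, has a positive derivative, and satisfies
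$$f_\varepsilon''+(6-4/w)f_\varepsilon'=2\varepsilon(\Phi')^2 .$$
Suppose $\underline f<\Phi$ somewhere on $(0,\infty)$. For small $\varepsilon>0$, the function $\underline f-f_\varepsilon$ takes a negative value and tends to $0$ at both ends. It therefore has a minimum at some $w>0$. By (4), the test function $f_\varepsilon(xz)$ then contradicts Lemma 2 at $(1,w)$. The same argument with $\varepsilon<0$ gives $\overline f\le\Phi$.

Thus $\underline f=\overline f=\Phi$ on $(0,\infty)$, and by monotonicity on $\mathbb R$. This proves the theorem along subsequences where $d\log(A/B)$ has a finite limit. Infinite limits follow from the monotonicity of $v$ in $A$. ∎

### 4.5. The Value on the Whole Board

**Theorem 3.** *There is a unique continuous monotone solution $u_\lambda:(-1,1)\times\mathbb R\to[-1,1]$ of $\mathcal Lu=\lambda u$ such that*
$$\begin{aligned}&\sup_z\big|u(x,z)-\Phi((1+x)z)\big|\to0&&\text{as }x\to-1,\\&\sup_z\big|u(x,z)+\Phi((x-1)z)\big|\to0&&\text{as }x\to1,\\&u(x,z)\to\pm1&&\text{as }z\to\pm\infty,\text{ for each }x.\end{aligned}\tag{13}$$
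*Along every rich sequence with $L-|i|\to\infty$,*
$$v(i,A,B)-u_\lambda\big(i/L,\ L\log(A/B)\big)\longrightarrow0 .$$

*Proof.* We use the board scaling.

**Both $\overline u$ and $\underline u$ satisfy (13).** Let $x_j\downarrow-1$, and let $z_j$ be arbitrary. For each $j$, select a sufficiently late term of a sequence that realizes $\overline u(x_j,z_j)$. The selected terms form a rich sequence with $d\to\infty$, $d/L\to0$,
$$d\log(A/B)-(1+x_j)z_j\to0\qquad\text{and}\qquad v-\overline u(x_j,z_j)\to0 .$$
Theorem 2 and the uniform continuity of $\Phi$ give the first line of (13) for $\overline u$. The same argument applies to $\underline u$. The second line follows from (2). For $z>0$, (6) gives
$$\underline u(x,z)\ge1-\frac{112+16\lambda}{(1+x)z},$$
which together with (2) yields the third line.

**These conditions determine the limit.** Let $U$ be a monotone subsolution and $V$ a monotone supersolution, both with values in $[-1,1]$ and satisfying (13). Given $\varepsilon>0$, consider the rectangle $[-r,r]\times[-Z,Z]$. If $r$ is close to $1$, the first two lines of (13) give $U-V\le\varepsilon$ on its vertical sides. If $Z$ is then large, the third line and monotonicity give the same bound on its horizontal sides. By Lemma 3, $U-V\le\varepsilon$ on the rectangle. Such rectangles exhaust the strip, so $U\le V$.

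This proves uniqueness. With Lemma 2, it also gives $\overline u\le\underline u$. The two functions therefore coincide, and their common value is a continuous solution $u_\lambda$.

For the last assertion, pass to a subsequence on which the coordinates converge in $[-1,1]\times[-\infty,\infty]$. Limits inside the strip have just been treated. Limits with $|x|<1$ and infinite $z$ follow by monotonicity. Limits with $x=\pm1$ follow from Theorem 2, (2) and (13). ∎

**Remark 1.** *The drift $z\phi_x$ in (3) is the linearization at $r=1$ of the bias found by Avni et al. (2021). The terms in $\phi_{xz}$ and $\phi_{zz}$ account for the fluctuations of the budget ratio. Without them, the solution of the form $f(xz)$ would be $1-2e^{-2xz}$, the gambler's ruin formula. They change this exponential law into the Gamma law (5).*

## 5. Application

### 5.1. Explicit Bounds

**Corollary 2.** *For every $\lambda\ge0$, we have $u_\lambda(0,0)=0$ and $|u_\lambda|<1$ everywhere. Moreover,*
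$$\Phi\big((1+x)z\big)\le u_0(x,z)\le-\Phi\big((x-1)z\big).\tag{14}$$

*Proof.* By (2), $u_\lambda(-x,-z)=-u_\lambda(x,z)$. This gives the first claim, and it reduces the others to the lower bounds.

By (13) and monotonicity, any given point is interior to a rectangle $[x_0,x_1]\times[z_0,z_1]$ in the strip with $u_\lambda\ge0$ on its top and right sides. Let $U=-1+\eta\big((x-x_0)(z-z_0)\big)^N$ with $\eta>0$. In the interior,
$$\mathcal LU=(U+1)\Big(\frac{N(N-5)}{6(x-x_0)^2}+\frac{Nz}{x-x_0}\Big).$$
Take $N$ large, and then $\eta$ small enough that $U\le0$. Then $\mathcal LU\ge0\ge\lambda U$ inside, and $U\le u_\lambda$ on the boundary. Lemma 3 gives $u_\lambda\ge U>-1$ at the given point.

The function $\Phi((1+x)z)$ is monotone and $C^2$. By (4) and translation in $x$, it is a subsolution for $\lambda=0$. By (13), it exceeds $u_0$ by at most $\varepsilon$ on the boundaries of the rectangles used for Theorem 3. On their right sides, this holds because the function equals $-1$ for $z\le0$, while $u_0\ge1-\varepsilon$ for $z\ge0$. Lemma 3 gives (14). ∎

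### 5.2. The Price of a Win

Start at the center with budgets $n+D$ and $n$, where $D\ge0$. Let $L\to\infty$ and $(1-\gamma)L^2\to\lambda$.

- For arbitrary $n$, the value tends to $1$ if $(D-L)/(1+n/L)\to+\infty$, by (6).
- If $n\ll L^2$ and $\varepsilon>0$ is fixed, the value tends to $0$ for $D\le(1-\varepsilon)L$ and to $1$ for $D\ge(1+\varepsilon)L$.
- If $n\gg L^2$, the value is $u_\lambda(0,DL/n)+o(1)$. It tends to $0$ if $D=o(n/L)$, and it tends to $1$ if and only if $DL/n\to\infty$.

In the last case with $\lambda=0$, (14) shows that $n/L$ extra coins are worth at least $\Phi(1)=1-230e^{-6}>0.42$ in the limit. Twice as many are worth at least $\Phi(2)=1-2474e^{-12}>0.98$.

### 5.3. Alesia as a Benchmark

Theorem 3 provides features for value function approximation. Take $\gamma=1$. For each $\varepsilon>0$ there is a constant $C$ such that one fixed function of $i/L$ and $L\log(A/B)$ is within $\varepsilon$ of $v$ whenever $L-|i|\ge C$ and $\min(A,B)\ge CL^2$. Otherwise the counterexamples would form a rich sequence that contradicts the theorem.

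Theorem 1 also limits what an average error can reveal. Draw a state uniformly among those with budgets at most $n$, and let $L\to\infty$ and $n/L\to\infty$. By (6) and (2), the predictor $\operatorname{sgn}(A-B)$ has vanishing mean-squared error, although it ignores the token. On large instances, errors should therefore be measured inside the band identified above.

## 6. Conclusion and Perspectives

On a long board, the value of Alesia takes two different forms. With budgets well below $L^2$, one coin is worth one box, and a region of draws separates wins from losses. With budgets well above $L^2$, the value is a continuous function of the position and the rescaled budget ratio. This function solves $\mathcal Lu=\lambda u$ and reduces to a Gamma law at each end of the board.

Three questions remain open. We have not identified the limit when $n/L^2$ tends to a positive constant, where Theorem 1 gives only bounds. Theorems 2 and 3 come without a rate, so they do not quantify the approximation on the five-box board. Finally, the proof of Lemma 2 suggests that optimal bids are asymptotically uniform on $[0,\,2(u_x/u_z)B/L^2]$, but proving this would require control of the derivatives of the value.
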